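# Sharp Consensus Control for Decentralized Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong et al. (2021) proved that decentralized SGD on $n$ workers reaches gradient norm $\sqrt\varepsilon$ at the centralized rate, with leading term $\varepsilon^{-2}/n$, provided the workers stay within a critical consensus distance. Near stationarity, their distance is of order $\sqrt\varepsilon/L$. We show that for i.i.d. data it can be replaced by the radius on which the gradient is affine up to an error of order $\sqrt\varepsilon$, and that this threshold is sharp up to an absolute constant. The radius is never of smaller order than $\sqrt\varepsilon/L$, and a larger radius also gives a faster rate.

With a Lipschitz Hessian and four noise moments, the tolerated distance grows from $\varepsilon^{1/2}$ to $\varepsilon^{1/4}$. The leading term falls to $\varepsilon^{-7/4}/n$, with no change to the update and no logarithmic factor. A feedback rule maintains this distance with $O(n\varepsilon^{-3/4})$ averaging rounds, whereas every schedule fixed in advance needs $\tilde\Omega(\varepsilon^{-1})$.

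## 1 Introduction

Decentralized SGD (D-SGD) saves communication by letting the workers hold different models. Kong et al. (2021) proposed to regulate this disagreement directly. They showed that below a *critical consensus distance* (CCD), D-SGD satisfies the usual bound for centralized mini-batch SGD (C-SGD).

Their condition is sufficient, and it charges disagreement at the full curvature $L$. But curvature alone is harmless: on a shared quadratic, the average of the local gradients equals the gradient at the average model. We therefore measure how far one can move before the objective stops resembling a quadratic. This length $r$ leads to four results.

(i) For i.i.d. data, a consensus distance of $r$ is tolerated, and it need only hold on average. (ii) Below this distance, the leading term of the rate improves by a factor of order $Lr/\sqrt\varepsilon$. (iii) Feedback control maintains the distance with a number of averaging rounds that, given $r$, depends on neither $L$ nor the noise level. (iv) Both the threshold and the cost of maintaining it are sharp.

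**Table 1.** Dependence on $n$ and small $\varepsilon$ for i.i.d. data. The last two rows use a Lipschitz Hessian and four noise moments.

| | Tolerated distance | Iterations (leading term) | Communication |
|---|---|---|---|
| Kong et al. (2021) | $\varepsilon^{1/2}$ | $\varepsilon^{-2}/n$ | every iteration |
| Koloskova et al. (2020), periodic averaging | $\varepsilon^{1/2}$ (implicit) | $\varepsilon^{-2}/n$ | $n\varepsilon^{-1}$ rounds |
| Li and Wai (2024) | $\varepsilon^{1/4}$ (implicit) | $\varepsilon^{-2}/n$ | every iteration |
| This paper | $\varepsilon^{1/4}$, sharp | $\varepsilon^{-7/4}/n$ | $n\varepsilon^{-3/4}$ rounds |

The main theorem also applies under the original assumptions alone. There it contains the result of Kong et al., up to absolute constants, as its least favorable case.

## 2 Related Work

### 2.1 Decentralized Learning and Adaptive Communication

Koloskova et al. (2020) give the standard rate of D-SGD, and Takezawa et al. (2026) refine its dependence on the topology. Lu and De Sa (2021) and Yuan et al. (2022) obtain nearly optimal methods for $L$-smooth objectives. All these bounds have leading term $\varepsilon^{-2}/n$.

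A Lipschitz Hessian makes the bias caused by disagreement quadratic in the consensus distance. Yuan and Ma (2020) and Glasgow et al. (2022) use this for local SGD. Li and Wai (2024), whose work is closest to ours, use it for D-SGD. Our bias estimate is a version of theirs, which already implies that a distance $\varepsilon^{1/4}$ suffices for the *old* rate. Zhu et al. (2025) and Wang and Johansson (2026) study other benefits of disagreement.

Our synchronization trigger is a form of the dynamic averaging of Kamp et al. (2018); the new part is the bound on how often it fires. To our knowledge, earlier analyses of local SGD with linear speedup on general non-convex objectives need at least order $1/\varepsilon$ rounds. See Fradin et al. (2025) for the limits of local steps under $L$-smoothness alone.

### 2.2 Higher-Order Smoothness in Centralized Training

With a Lipschitz Hessian, Fang et al. (2019) obtain $\tilde O(\varepsilon^{-7/4})$ for SGD, and also second-order stationarity. Their theorem assumes bounded or sub-Gaussian noise that is dispersive. Cutkosky and Mehta (2020) reach the same exponent with a modified momentum method. Drori and Shamir (2020) show that SGD with standard stepsizes cannot beat $\varepsilon^{-2}$ without aggregating its iterates.

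We take three ideas from Fang et al.: a local quadratic model, its splitting by the sign of the curvature, and averaging over a window. Bounding movement by descent follows the "improve or localize" principle of Jin et al. (2018). We add a randomized renewal of the quadratic model. It avoids concentration inequalities, allows a bias that is small only in mean square, and bounds the movement of the average model along arbitrary stopping times.

## 3 Theoretical Results

This section states the new CCD and then gives two ways of meeting it. The appendix contains the proofs.

### 3.1 Notation and Setting

We minimize $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, where $f_i(x)=\mathbb E F_i(x,\xi_i)$. All workers start at $x_0$, and $f(x_0)-\inf f\le\Delta$. With the local models as the columns of $X^{(t)}$, the update is

$$X^{(t+1)}=\big(X^{(t)}-\gamma\nabla F(X^{(t)},\xi^{(t)})\big)W_t.\tag{D-SGD}$$

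Samples are independent across workers and iterations. Each $W_t$ is doubly stochastic and may depend on everything up to and including the samples of iteration $t$. Write

$$\bar x^{(t)}=\frac1n\sum_ix_i^{(t)},\qquad \Xi_t^2=\frac1n\sum_i\|x_i^{(t)}-\bar x^{(t)}\|^2 .$$

The data are *i.i.d.* if all workers have the same loss and sample distribution.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

Let $\delta$ be a common Lipschitz constant of the maps $\nabla f_i-\nabla f$. One can always take $\delta=2L$, and $\delta=0$ for i.i.d. data.

**Assumption 2 (Noise).** Fix $m\in[2,4]$. For all $x_1,\dots,x_n$, the vectors $N_i=\nabla F_i(x_i,\xi_i)-\nabla f_i(x_i)$ are centered, and

$$\frac1n\sum_i\mathbb E\|N_i\|^2\le\sigma^2,\qquad\frac1n\sum_i\mathbb E\|N_i\|^m\le\sigma^2B^{m-2}.$$

For $m=2$ we drop the second condition and set $B=0$.

**Assumption 3 (Mixing and diversity; used only where stated).** Each $W_t$ is independent of the past and of the current samples. For some $p\in(0,1]$, and all $X$ and $x$,

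$$\mathbb E\|XW_t-\bar X\|_F^2\le(1-p)\|X-\bar X\|_F^2,\qquad \frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2,$$

where $\bar X=X\frac1n\mathbf 1\mathbf 1^\top$.

Throughout, $0<\varepsilon\le L\Delta$, and $\eta\in(0,1/96]$ is a sufficiently small absolute constant.

### 3.2 The Critical Consensus Distance

The result to be improved is the following.

**Proposition 3.1 (Kong et al., 2021).** Under Assumptions 1 and 2 with $m=2$, suppose that for all $t$,

$$\Xi_t^2\le\frac{\gamma\sigma^2}{Ln}+\frac{\|\nabla f(\bar x^{(t)})\|^2}{8L^2}.$$

Then a suitable stepsize gives $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\varepsilon$ with $T=O\big(\frac{L\Delta\sigma^2}{n\varepsilon^2}+\frac{L\Delta}\varepsilon\big)$.

That stepsize satisfies $\gamma=O(n\varepsilon/(L\sigma^2))$. Near stationarity the permitted distance is therefore of order $\sqrt\varepsilon/L$. We replace it by the following length.

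**Definition 3.2 (Admissible radius).** A number $r>0$ is *admissible* if for each $c\in\mathbb R^d$ there is a symmetric matrix $H_c$, measurable in $c$ and with $\|H_c\|\le L$, such that

$$\|\nabla f(y)-\nabla f(c)-H_c(y-c)\|\le\eta\sqrt\varepsilon\,\max\Big\{1,\frac{\|y-c\|}r\Big\}^{m/2}\quad\text{for all }y.\tag{1}$$

The algorithm never uses $H_c$. The main examples are these.

- **Every smooth objective.** The radius $r=\eta\sqrt\varepsilon/L$ is admissible with $m=2$ and $H_c=0$.
- **Perturbed quadratics.** If $f$ is an $L$-smooth quadratic plus an $\ell$-smooth function, then $r=\eta\sqrt\varepsilon/\ell$ is admissible with $m=2$.
- **Hölder Hessians.** Suppose $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu$ with $\nu\in(0,1]$. For $H_c=\nabla^2f(c)$, the left side of (1) is at most $M\|y-c\|^{1+\nu}$. So $r=(\eta\sqrt\varepsilon/M)^{1/(1+\nu)}$ is admissible with $m=2+2\nu$.

Decreasing $r$ or increasing $m$ preserves (1). We may therefore assume $\eta\sqrt\varepsilon/L\le r\le\Delta/\sqrt\varepsilon$.

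Divide $T=JK$ iterations into $J$ blocks of length $K$. The output $\hat x$ is the average of $\bar x^{(t)}$ over a uniformly random block. We also track the gradient size near the iterates:

$$G(x)=\inf_y\Big\{\|\nabla f(y)\|^2+\frac\varepsilon{r^2}\|y-x\|^2\Big\},\qquad\bar G=\frac1T\sum_{t<T}\mathbb E\,G(\bar x^{(t)}).$$

**Theorem 3.3 (Critical consensus distance).** Let Assumptions 1 and 2 hold, and let $r$ be admissible. Choose integers $K,J$ and the stepsize so that

$$K\ge\max\Big\{\frac{Lr}{\sqrt\varepsilon},\ \frac{\sigma^2+B\sqrt\varepsilon}{\eta^2n\varepsilon}\Big\},\qquad J\ge\frac{\Delta}{\eta r\sqrt\varepsilon},\qquad\gamma=\frac r{K\sqrt\varepsilon}.\tag{2}$$

Put $\Gamma=\min\{r,\eta\sqrt\varepsilon/\delta\}$, so that $\Gamma=r$ for i.i.d. data. Suppose that

$$\frac1T\sum_{t<T}\mathbb E\,\Xi_t^m\le\Gamma^m\Big(1+\frac{\bar G}\varepsilon\Big),\tag{3}$$

which holds in particular if $\Xi_t\le\Gamma$ for all $t$. Then

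$$\bar G\le\varepsilon\qquad\text{and}\qquad\mathbb E\|\nabla f(\hat x)\|\le\sqrt\varepsilon .$$

The smallest choices in (2) give

$$T=O\Big(\frac{\Delta(\sigma^2+B\sqrt\varepsilon)}{n\,r\,\varepsilon^{3/2}}+\frac{L\Delta}\varepsilon\Big).\tag{4}$$

**Recovering Proposition 3.1.** Take $m=2$, $\delta=2L$ and $r=\eta\sqrt\varepsilon/L$. Smoothness and Cauchy–Schwarz give $G(x)\ge\frac12\|\nabla f(x)\|^2$. Hence (3) holds whenever $\Xi_t^2\le\frac{\eta^2}{8L^2}(\varepsilon+\|\nabla f(\bar x^{(t)})\|^2)$. The average squared gradient is then at most $2\varepsilon$, and (4) is the earlier rate.

**Lipschitz Hessians.** Here $r$ is of order $\varepsilon^{1/4}/\sqrt M$, and the leading term is $\sqrt M\Delta\sigma^2/(n\varepsilon^{7/4})$. It does not involve $L$, and the fourth moment enters only a lower-order term. In this regime the guarantee concerns the expected gradient norm at a block average, not at the raw iterates.

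### 3.3 Meeting the Threshold

**Gossip without feedback.** We first bound the distance that D-SGD produces by itself.

**Proposition 3.4 (Typical consensus distance).** Under Assumptions 1–3, if $\gamma L\le\eta p$, then for all $t$,

$$(\mathbb E\,\Xi_t^m)^{1/m}\le\frac\gamma\eta\Big(\frac\sigma{\sqrt p}+B+\frac\zeta p\Big).$$

Increasing $K$ until $\gamma L\le\eta p$ and this bound is at most $\Gamma$ gives an unconditional rate.

**Corollary 3.5.** Under Assumptions 1–3, D-SGD attains the conclusions of Theorem 3.3 with

$$T=O\Big(\frac{\Delta(\sigma^2+B\sqrt\varepsilon)}{nr\varepsilon^{3/2}}+\frac{\Delta}{\Gamma\varepsilon}\Big(\frac\sigma{\sqrt p}+B+\frac\zeta p\Big)+\frac{L\Delta}{p\varepsilon}\Big).$$

For $m=2$ and the smallest radius, this is the rate of Koloskova et al. (2020). For i.i.d. data, an $M$-Lipschitz Hessian and fourth moment at most $\sigma^4$, it reads

$$O\Big(\frac{\sqrt M\Delta\sigma^2}{n\varepsilon^{7/4}}+\frac{\sqrt M\Delta\sigma}{\sqrt p\,\varepsilon^{5/4}}+\frac{L\Delta}{p\varepsilon}\Big)$$

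for small $\varepsilon$. In that setting, Theorem 1 of Li and Wai (2024) gives $O\big(\frac{L\Delta\sigma^2}{n\varepsilon^2}+\frac{\sqrt M\Delta\sigma}{p\varepsilon^{5/4}}+\frac{n^{1/4}L\Delta}{p\varepsilon}\big)$. Each of the three terms is improved.

**Averaging with feedback.** Suppose the workers average exactly with probability $p$ in each iteration. The condition $\gamma L\le\eta p$ then forces at least order $L\Delta/\varepsilon$ rounds, as protection against negative curvature driving the workers apart. Feedback removes this cost.

Let $y$ be the result of the last All-Reduce, initially $x_0$. Let $x_i^+$ be the local models after the gradient step of iteration $t$. Perform an All-Reduce, $W_t=\frac1n\mathbf 1\mathbf 1^\top$, if $K$ divides $t+1$ or if

$$\frac1n\sum_i\|x_i^+-y\|^2>r^2.\tag{5}$$

Otherwise take $W_t=I$.

**Theorem 3.6 (Cost of consensus control).** Let the data be i.i.d., let Assumptions 1 and 2 hold, and choose the parameters by (2) for an admissible $r$. The rule keeps $\Xi_t\le r$, so the conclusions of Theorem 3.3 hold. Its expected number of All-Reduce rounds is at most $(n+1)J$. For the smallest $J$, this is

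$$O\Big(\frac{n\Delta}{r\sqrt\varepsilon}\Big).$$

If (5) is replaced by the local test $\max_i\|x_i^+-y\|>r$, the same statements hold with at most $(n^2+1)J$ expected rounds.

For a Lipschitz Hessian, the first bound is $O(n\sqrt M\Delta\,\varepsilon^{-3/4})$. The reason is that independent, identically distributed workers cannot spread out without moving their average, and the movement of the average is bounded through the decrease of $f$.

## 4 Inspecting the Sharpness of the Bounds

In this section $\gamma=r/(K\sqrt\varepsilon)\le1/L$ and $T=JK$. The regime of interest is that of linear speedup, where $K$ in (2) is of order $\sigma^2/(n\varepsilon)$.

### 4.1 The Threshold Cannot Be Enlarged

**Proposition 4.1.** There is an absolute constant $C_0$ with the following properties.

(a) Suppose $\gamma\sigma\le r$ and $\gamma\sigma^2\ge C_0r\sqrt\varepsilon$. There are a strongly convex i.i.d. problem on $\mathbb R$, with noise $\pm\sigma$ and admissible radius $r$, and a fixed mixing matrix with $p>0$, such that

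$$\mathbb E\,\Xi_t^4\le(C_0r)^4\ \text{ for all }t,\qquad\text{but}\qquad\mathbb E|f'(\hat x)|\ge2\sqrt\varepsilon\ \text{ for all large }J.$$

For every $\nu\in(0,1]$, its Hessian is $\nu$-Hölder with constant $\eta\sqrt\varepsilon/r^{1+\nu}$. If $\gamma\sigma=r$, then $\Xi_t\le C_0r$ holds surely.

(b) For even $n$ and $0<\delta\le L/2$, there is a noiseless quadratic problem and a run of D-SGD with $\Xi_t\le2\sqrt\varepsilon/\delta$ for all $t$ and $|f'(\hat x)|\ge2\sqrt\varepsilon$.

In the regime of linear speedup, the hypotheses of (a) hold when $n$ exceeds a constant and $n\sqrt\varepsilon\le\sigma$. Thus both terms of $\Gamma$ are sharp up to constants. The case $r=\eta\sqrt\varepsilon/L$ also shows that a threshold of larger order than that of Kong et al. requires structure beyond $L$-smoothness.

For $m=2$, the leading term of (4) is optimal as well. Arjevani et al. (2023) prove that on $\ell$-smooth functions, any algorithm needs $\Omega(\ell\Delta\sigma^2/\varepsilon^2)$ stochastic gradients in the worst case to achieve $\mathbb E\|\nabla f\|\le\sqrt\varepsilon$, provided $\varepsilon/(\ell\Delta)$ is below an absolute constant. For $\ell=\eta\sqrt\varepsilon/r$, all these functions have admissible radius $r$, and the bound is of the order of $n$ times our leading term.

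### 4.2 Feedback Is Needed to Maintain It Cheaply

**Proposition 4.2.** Let $n\ge2$ and $0<\gamma\sigma\le r$. Consider schemes that keep $\Xi_t\le r$ almost surely for all $t\le T$. Call iteration $t$ a communication round if $W_t\ne I$.

(a) On some i.i.d. problem with a constant objective and noise $\pm\sigma$, every such scheme uses at least $J\sigma^2/(8K\varepsilon)-1$ rounds in expectation.

(b) Let $L=1$ and $r\le1/2$. Suppose the communication times are fixed in advance, and the scheme works for all i.i.d. problems with $1$-Lipschitz gradient and Hessian, initial gap at most $\Delta=3$, and noise bounded by $\sigma$. Then the number of these times is at least

$$\frac{\gamma T}{3\log(4r/(\gamma\sigma))}-1 .$$

In the regime of linear speedup, (a) is of order $nJ$ and matches Theorem 3.6. Since (2) gives $\gamma T\ge\Delta/(\eta\varepsilon)$, bound (b) is $\Omega(\varepsilon^{-1}/\log(1/\varepsilon))$ for fixed $n$ and $\sigma$. Feedback needs only $O(n\varepsilon^{-3/4})$ rounds on the same class. Both lower bounds concern the cost of maintaining the CCD in D-SGD, and make no claim about other algorithms.

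## 5 Consequences for Practice

**Monitoring.** Test (5) needs an average of scalars in each iteration, like the estimator proposed by Kong et al. The local test needs no messages until a worker raises an alarm. On a connected graph, an All-Reduce can be carried out along a breadth-first tree in at most twice the diameter many neighbor exchanges.

**Output.** The random block can be drawn beforehand. Each worker averages its own iterates over that block, and one further All-Reduce gives $\hat x$.

## 6 Conclusion

One length, the radius on which the gradient is nearly affine, determines the critical consensus distance for i.i.d. data, the leading term of the rate, and the cost of consensus control. Our constants are not optimized, and the parameters require knowledge of the problem. Theorem 3.6 uses identical data distributions and exact averaging. We make no claim about generalization.

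## Appendix A: Proofs

The letter $C$ denotes absolute constants that do not depend on $\eta$. Unmarked sums over $t$ run over $0\le t<T$.

### A.1 A Moment Inequality

**Lemma A.1.** Let $A$ be a fixed vector with $\|A\|\ge\rho>0$, and let $S$ be a centered random vector. For $m\in[2,4]$,

$$\mathbb E\|A+S\|^m\le\|A\|^m\Big(1+12\,\mathbb E\Big[\frac{\|S\|^2}{\rho^2}+\frac{\|S\|^m}{\rho^m}\Big]\Big).$$

*Proof.* On the segment from $A$ to $A+S$, the Hessian of $\|\cdot\|^m$ has norm at most $12(\|A\|+\|S\|)^{m-2}\le24(\|A\|^{m-2}+\|S\|^{m-2})$. Apply Taylor's formula. The linear term has mean zero. ∎

### A.2 A Descent Lemma with Random Renewal

**Lemma A.2.** Let $f$ be $L$-smooth, with $r=1$ admissible for $\varepsilon=1$. Let $\gamma=1/K\le1/L$ and $T=JK$. Suppose

$$x_{t+1}=x_t-\gamma(\nabla f(x_t)+b_t)+s_t,$$

where $x_t,b_t$ are square integrable and adapted to a filtration $(\mathcal F_t)$, and

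$$\mathbb E_ts_t=0,\qquad\mathbb E_t[\|s_t\|^2+\|s_t\|^m]\le\eta\gamma .$$

Put $\mathcal E=\Delta+\gamma\sum_t\mathbb E\|b_t\|^2+\eta J$. Then:

(a) $\gamma\sum_t\mathbb E\,G(x_t)\le C\mathcal E$.

(b) For all stopping times $0=t_0\le\dots\le t_N=T$ with gaps at most $K$,
$$\sum_j\mathbb E\|x_{t_{j+1}}-x_{t_j}\|^2\le C\mathcal E.$$

*Proof.* Let $q_c(y)=f(c)+\langle\nabla f(c),y-c\rangle+\frac12\langle y-c,H_c(y-c)\rangle$. Integrating (1) and using $1+m/2\le m$ gives

$$|f(y)-q_c(y)|\le\eta\max\{1,\|y-c\|\}^m.\tag{6}$$

**Step 1: auxiliary process.** We construct a center $c_t$ and a vector $w_t$, with $c_0=x_0$ and $w_0=0$, and set $z_t=x_t-w_t$. The index $t$ is dropped where it is clear.

Let $H=H_c$, and let $\Pi$ be the orthogonal projection onto the span of its eigenvectors with positive eigenvalues. Put $P=I-\gamma H\Pi$, so that $0\preceq P\preceq I$. The construction keeps $w$ in the range of $\Pi$. Define

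$$g=\nabla q_c(z),\qquad e=\nabla f(x)-\nabla q_c(x),\qquad v=g+e+b,$$

$$a=\|g\|+\|e\|+\|b\|,\qquad\rho=\sqrt{1+\|w\|^2},\qquad\omega=\langle w,Hw\rangle\ge0,$$

$$h=\min\Big\{1,\ \gamma+\frac{\gamma a^2}{48(\rho a+\omega)}\Big\},$$

where the fraction is zero if $a=0$. Then $\nabla f(x)=g+Hw+e$ and $\gamma\le h\le\gamma(2+a^2)$.

Using a fresh uniform random variable, draw $\chi_t\in\{0,1\}$ with conditional mean $h$, and add that variable to $\mathcal F_{t+1}$.

- If $\chi_t=1$, *renew*: set $c_{t+1}=x_{t+1}$ and $w_{t+1}=0$.
- If $\chi_t=0$, set $c_{t+1}=c$ and $w_{t+1}=Pw+\Pi s$. Then $z_{t+1}=z-\gamma v+(I-\Pi)s$.

Let $D_t=\|w\|^2-(1-h)\|Pw\|^2$. We have $\|Pw\|^2\le\|w\|^2-\gamma\omega$ and $\mathbb E_t\|w_{t+1}\|^2\le\|w\|^2-D_t+\eta\gamma$. Therefore

$$D_t\ge h\|w\|^2\ge\gamma\|w\|^2,\qquad D_t\ge\gamma\omega,\qquad\sum_t\mathbb ED_t\le\eta J.\tag{7}$$

Set $\mathcal A=\gamma\sum_t\mathbb Ea_t^2$. This is finite because $x_t,c_t,w_t,b_t$ are square integrable.

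**Step 2: distance from the center.** Let $\kappa=432$, and let $u_t$ be the norm of $(z-c,\kappa w,\kappa)\in\mathbb R^{2d+1}$. Then $\max\{1,\|z-c\|\}\le u$ and $\max\{1,\|x-c\|\}\le2u$. By (1),

$$\gamma\|e\|^2\le C\eta^2hu^m.\tag{8}$$

Suppose $h<1$. The definition of $h$ gives $(\gamma a)^2\le48h\rho\,\gamma a+48h\gamma\omega$, and hence

$$(\gamma a)^2\le48^2h^2\rho^2+96h\gamma\omega.$$

Without renewal, $u_{t+1}=\|A+S\|$, where $A=(z-c-\gamma v,\kappa Pw,\kappa)$ and $S=((I-\Pi)s,\kappa\Pi s,0)$. Young's inequality gives

$$\|A\|^2\le\Big(1+\frac h8\Big)\|z-c\|^2+\frac9h(\gamma a)^2+\kappa^2(\rho^2-\gamma\omega)\le\Big(1+\frac h8\Big)u^2,$$

since $9\cdot48^2\le\kappa^2/8$ and $9\cdot96\le\kappa^2$.

As $\|A\|\ge\kappa$ and $\|S\|\le\kappa\|s\|$, Lemma A.1 contributes a factor of at most $1+12\eta\gamma\le1+h/8$. After a renewal, $u_{t+1}=\kappa$. Thus, for every value of $h$ including $h=1$,

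$$\mathbb E_tu_{t+1}^m\le(1-h)(1+h/8)^3u^m+h\kappa^m\le(1-h/2)u^m+h\kappa^m.$$

Summing and using $h\le\gamma(2+a^2)$, we obtain

$$\mathbb Eu_T^m+\frac12\sum_t\mathbb E[h_tu_t^m]\le\kappa^m\Big(1+\sum_t\mathbb Eh_t\Big)\le C(J+\mathcal A).\tag{9}$$

**Step 3: descent.** Let $V_t=q_{c_t}(z_t)$. Without renewal, $\Pi(z_{t+1}-z)=-\gamma\Pi v$. Since $H\preceq L\Pi$, the noise does not enter the bound on the quadratic term:

$$\mathbb E_t[V_{t+1}\mid\chi_t=0]\le V_t-\gamma\langle g,v\rangle+\frac\gamma2\|v\|^2=V_t-\frac\gamma2\|g\|^2+\frac\gamma2\|e+b\|^2 .$$

With renewal, $V_{t+1}=f(x_{t+1})$, and smoothness gives

$$\mathbb E_t[V_{t+1}\mid\chi_t=1]\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\frac\gamma2\|b\|^2+\frac\eta2 .$$

By (6), $f(x)\le V_t+a\|w\|+\omega/2+C\eta u^m$. Moreover, $g=\nabla f(x)-e-Hw$ and $\gamma\|Hw\|^2\le\omega$, so

$$-\frac\gamma2\|\nabla f(x)\|^2\le-\frac\gamma6\|g\|^2+\frac\gamma2\|e\|^2+\frac\omega2 .$$

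The two cases combine to

$$\mathbb E_tV_{t+1}\le V_t-\frac\gamma6\|g\|^2+\gamma(\|e\|^2+\|b\|^2)+h(a\|w\|+\omega)+C\eta hu^m.$$

The choice of $h$ and (7) bound the cost of renewal:

$$h(a\|w\|+\omega)\le\gamma a\|w\|+\gamma\omega+\frac{\gamma a^2}{48}\le\frac{\gamma a^2}{24}+13D_t .$$

Using $\|g\|^2\ge a^2/3-\|e\|^2-\|b\|^2$ and (8), we arrive at

$$\mathbb E_tV_{t+1}\le V_t-\frac\gamma{72}a^2+2\gamma\|b\|^2+13D_t+C\eta hu^m .$$

Here $V_0=f(x_0)$, and $V_T\ge\inf f-\eta u_T^m$ by (6). Summing and applying (7) and (9) gives $\mathcal A\le C\mathcal E+C\eta\mathcal A$. For small $\eta$, it follows that

$$\mathcal A\le C\mathcal E,\qquad\eta\sum_t\mathbb E[h_tu_t^m]\le C\mathcal E.\tag{10}$$

Taking $y=z_t$ in the definition of $G$ gives $G(x_t)\le2a^2+2\eta^2u^m+\|w\|^2$. Together with $\gamma\le h$, (7) and (10), this proves (a).

**Step 4: movement of $z$.** In both cases of Step 1,

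$$z_{t+1}-z_t=\big[-\gamma v+hPw\big]+\big[(\chi_t-h)Pw+(I-\Pi+\chi_t\Pi)s\big].$$

The first bracket has norm at most $2\gamma a+\gamma\|w\|$, because $h\|w\|\le\gamma(\|w\|+a)$. The second is a martingale difference with conditional second moment at most $h\|w\|^2+\eta\gamma$.

Apply Cauchy–Schwarz to the first bracket on each interval, whose length is at most $1/\gamma$. Apply optional stopping to the second. By (7) and (10),

$$\sum_j\mathbb E\|z_{t_{j+1}}-z_{t_j}\|^2\le C(\mathcal A+\eta J)\le C\mathcal E .$$

**Step 5: movement of $w$.** Put $Q_t=(1-\chi_t)P_t$, so that $w_{t+1}=Q_tw_t+(1-\chi_t)\Pi_ts_t$. Define the seminorm $|y|_t^2=\|y\|^2-\|Q_ty\|^2$, and note that $\mathbb E_t|w_t|_t^2=D_t$.

On each interval $[t_j,t_{j+1}]$ write $w=w'+w''$. Here $w'$ starts at $w_{t_j}$ and obeys $w'_{t+1}=Q_tw'_t$, while $w''$ starts at zero and obeys the full recursion. The computation behind (7), applied on the events $\{t_j\le t<t_{j+1}\}\in\mathcal F_t$, gives

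$$\sum_j\mathbb E\Big[\|w''_{t_{j+1}}\|^2+\sum_{t_j\le t<t_{j+1}}|w''_t|_t^2\Big]\le\eta J.\tag{11}$$

Next, $w'_{t_{j+1}}=Qw_{t_j}$, where $Q$ is either zero or a power of $P_{t_j}$. So $0\preceq Q\preceq I$, which implies $(I-Q)^2\preceq I-Q^2$. Hence

$$\|w'_{t_{j+1}}-w_{t_j}\|^2\le\|w_{t_j}\|^2-\|w'_{t_{j+1}}\|^2=\sum_{t_j\le t<t_{j+1}}|w'_t|_t^2\le2\sum_{t_j\le t<t_{j+1}}\big(|w_t|_t^2+|w''_t|_t^2\big).$$

By (7) and (11), $\sum_j\mathbb E\|w_{t_{j+1}}-w_{t_j}\|^2\le10\eta J$. Since $x=z+w$, this and Step 4 prove (b). ∎

### A.3 Proof of Theorem 3.3, Critical Consensus Distance

Replacing $f_i(x)$ by $f_i(rx)/(r\sqrt\varepsilon)$, we may assume $r=\varepsilon=1$. Then (2) gives

$$\gamma=1/K\le1/L,\qquad\gamma(\sigma^2+B)/n\le\eta^2,\qquad\Delta\le\eta J.$$

Mixing preserves the average. So $x_t=\bar x^{(t)}$ obeys the recursion of Lemma A.2, with

$$b_t=\frac1n\sum_i\nabla f_i(x_i^{(t)})-\nabla f(x_t),\qquad s_t=-\frac\gamma n\sum_iN_i .$$

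All iterates are square integrable, because the gradients are Lipschitz and $\|W_t\|\le1$. In particular, $\bar G<\infty$.

**Noise.** The summands of $s_t$ are conditionally independent and centered. Their second moments sum to at most $\gamma^2\sigma^2/n\le\eta^2\gamma$. Their $m$-th moments also sum to at most $\eta^2\gamma$, since $\gamma B/n\le1$. Add them one at a time to $(0,1)\in\mathbb R^{d+1}$ and apply Lemma A.1 with $\rho=1$:

$$1+\mathbb E_t\|s_t\|^m\le\mathbb E_t(1+\|s_t\|^2)^{m/2}\le \exp(24\eta^2\gamma)\le1+48\eta^2\gamma .$$

As $49\eta^2\le\eta$, the noise hypothesis of Lemma A.2 holds.

**Bias.** Since $\nabla q_{x_t}$ is affine and $\sum_i(f_i-f)=0$,

$$b_t=\frac1n\sum_i\nabla(f-q_{x_t})(x_i^{(t)})+\frac1n\sum_i\big[\nabla(f_i-f)(x_i^{(t)})-\nabla(f_i-f)(x_t)\big].$$

By (1) and Jensen's inequality, which applies because $m/2\le2$,

$$\|b_t\|\le\eta(1+\Xi_t^{m/2})+\delta\,\Xi_t\le2\eta\big(1+(\Xi_t/\Gamma)^{m/2}\big).$$

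Condition (3) now gives $\mathcal E\le C\eta J(1+\bar G)$. Lemma A.2(a) then gives $\bar G\le C\eta(1+\bar G)$. For small $\eta$ we conclude that

$$\bar G\le1,\qquad\mathcal E\le C\eta J.\tag{12}$$

**Output.** Let $I_j=\{jK,\dots,jK+K-1\}$, and let $\hat x_j$ be the average of $x_t$ over $I_j$. Summing the recursion over the block gives

$$\frac1K\sum_{t\in I_j}\nabla f(x_t)=x_{jK}-x_{(j+1)K}+\sum_{t\in I_j}s_t-\gamma\sum_{t\in I_j}b_t .$$

For uniformly random $j$, the displacement, the noise sum and the bias sum each have mean square at most $C\eta$. This follows from Lemma A.2(b), orthogonality of the $s_t$, and (12).

Next apply (1) with center $x_{jK}$, using $\max\{1,s\}^{m/2}\le1+s^2$. The affine terms cancel, and Jensen's inequality gives

$$\Big\|\nabla f(\hat x_j)-\frac1K\sum_{t\in I_j}\nabla f(x_t)\Big\|\le2\eta\Big(1+\frac1K\sum_{t\in I_j}\|x_t-x_{jK}\|^2\Big).$$

For each fixed $k<K$, Lemma A.2(b) with the times $jK$ and $jK+k$ shows that $\frac1J\sum_j\mathbb E\|x_{jK+k}-x_{jK}\|^2\le C\eta$. Hence $\mathbb E\|\nabla f(\hat x)\|\le C\sqrt\eta\le1$.

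Finally, the range $\eta\sqrt\varepsilon/L\le r\le\Delta/\sqrt\varepsilon$ ensures that rounding $K$ and $J$ costs only a constant factor. This proves (4). ∎

### A.4 Proof of Proposition 3.4, Typical Consensus Distance

Let $\rho$ be any positive number at least as large as the claimed bound. Put $u=(\Xi^2+\rho^2)^{1/2}$, the norm of $((X-\bar X)/\sqrt n,\rho)$. We follow $u$ through one iteration.

The exact gradient step increases $\Xi$ by at most $\gamma(L\Xi+\zeta)$. So it multiplies $u$ by at most $1+2\eta p$.

The noise adds a centered vector $S$ with $\mathbb E\|S\|^2\le\gamma^2\sigma^2\le\eta^2p\rho^2$. Jensen's inequality and $\gamma B\le\rho$ also give $\mathbb E\|S\|^m\le\eta^2p\rho^m$. By Lemma A.1, the value $\tilde u$ before mixing satisfies

$$\mathbb E\tilde u^m\le(1+2\eta p)^4(1+24\eta^2p)\,\mathbb Eu_t^m\le(1+p/2)\,\mathbb Eu_t^m .$$

Mixing never increases $\Xi^2$, and in conditional expectation multiplies it by at most $1-p$. Bounding the convex increasing function $s\mapsto(s+\rho^2)^{m/2}$ by its chord gives

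$$\mathbb Eu_{t+1}^m\le(1-p)\mathbb E\tilde u^m+p\rho^m\le(1-p/2)\mathbb Eu_t^m+p\rho^m .$$

Since $u_0=\rho$, induction gives $\mathbb Eu_t^m\le2\rho^m$. The claim follows from $\Xi^m+\rho^m\le u^m$. ∎

### A.5 Proof of Theorem 3.6, Cost of Consensus Control

The mean minimizes the average squared distance to the local models, so either test keeps $\Xi_t\le r$. At most $J$ rounds take place at the ends of blocks. It remains to count the rounds in which the test fires.

We use the classical device of a ghost sample. Add $n$ fictitious workers that run SGD on their own independent samples and are reset to the common model at each All-Reduce. They never affect the real workers. Including their samples in the filtration preserves the hypotheses of Lemma A.2.

Let $0=\tau_0\le\tau_1\le\dots\le\tau_T$ be the successive synchronization times, padded with the value $T$. Condition on $\mathcal F_{\tau_j}$, with $\tau_j<T$. Let $y$ be the common model, and let $k_0\le K$ be the number of steps left in the block.

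Let $y_i(k)$, for $i\le2n$ and $k\le k_0$, be the paths that the workers would follow from $y$ without communication. These paths are independent and identically distributed. Let $\theta_j$ be the first $k$ with

$$\sum_{i\le2n}\|y_i(k)-y\|^2>nr^2,\tag{13}$$

or $k_0$ if there is none. Set $\theta_j=0$ if $\tau_j=T$.

Test (5) implies (13). Hence $\tau_j+\theta_j$ is a stopping time no later than $\tau_{j+1}$. Moreover, (13) holds at $\theta_j$ on the event $E_j$ that the test fires in the next round.

Since $\theta_j$ is a symmetric function of the paths, the vectors $v_i=y_i(\theta_j)-y$ are exchangeable. Write $\alpha=\mathbb E\|v_1\|^2$ and $\beta=\mathbb E\langle v_1,v_2\rangle$, still conditionally. From $\mathbb E\|\sum_{i\le2n}v_i\|^2\ge0$ we get $\beta\ge-\alpha/(2n-1)$. From (13) we get $2n\alpha\ge nr^2\,\mathbb P(E_j)$. Therefore

$$\mathbb E\|\bar x^{(\tau_j+\theta_j)}-\bar x^{(\tau_j)}\|^2=\frac{\alpha+(n-1)\beta}n\ge\frac\alpha{2n}\ge\frac{r^2}{4n}\mathbb P(E_j).$$

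Apply Lemma A.2(b) to the times $\tau_0\le\tau_0+\theta_0\le\tau_1\le\cdots$, and use (12). In the original units,

$$\frac{r^2}{4n}\sum_j\mathbb P(E_j)\le C\eta r^2J.$$

For small $\eta$, the test thus fires at most $nJ$ times in expectation.

For the local test, replace $nr^2$ by $r^2$ in (13). The same argument gives $n^2J$. ∎

### A.6 Proof of Proposition 4.1, Sharpness of the Threshold

**(a)** The example uses the bias created by asymmetric curvature, as in the lower bounds of Woodworth et al. (2020) and Glasgow et al. (2022). Define

$$\psi(s)=\sqrt{1+s^2}-1,\qquad\psi_0=\psi(1/32),\qquad\Lambda=\frac{32}{\eta\psi_0},\qquad C_0=2\Lambda^2.$$

With $R=\Lambda r$ and $\mu=\eta\sqrt\varepsilon/(2r)$, let

$$f'(x)=\mu x+\tfrac12\mu R\,\psi(x/R).$$

Then $f'(0)=0$, $\mu/2\le f''\le3\mu/2\le L$, and $|f''(x)-f''(y)|\le\mu\min\{1,|x-y|/R\}$. So $r$ is admissible with $H_c=0$ for every $m$, and the Hölder claim holds.

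Each local step adds $\gamma\sigma$ times an independent uniform sign. Put

$$k=\lceil R^2/(\gamma\sigma)^2\rceil\ge2,\qquad W=\Big(1-\frac1k\Big)I+\frac1{kn}\mathbf 1\mathbf 1^\top .$$

Then $p\ge1/k$ and $k\gamma\mu\le2R^2\mu/(\gamma\sigma^2)\le\eta/2$. Proposition 3.4 applies with smoothness $3\mu/2$, $m=4$, $B=\sigma$ and $\zeta=0$. It gives

$$(\mathbb E\,\Xi_t^4)^{1/4}\le2\gamma\sigma\sqrt k/\eta\le3R/\eta\le C_0r.$$

The map $x\mapsto x-\gamma f'(x)$ has slope in $[1-1/k,1]$. So the range $d_t$ of the local models obeys $d_{t+1}\le(1-1/k)(d_t+2\gamma\sigma)$. This gives $\Xi_t\le d_t/2\le k\gamma\sigma$, which is at most $C_0r$ when $\gamma\sigma=r$.

Now fix $i$ and $t\ge k$, and let $S$ be the sum of the last $k$ signs of worker $i$. The iterate $x_i^{(t)}$ is nondecreasing in every sign. Changing one of these $k$ signs from $-1$ to $1$ raises it by at least $2\gamma\sigma(1-1/k)^{2k}\ge\gamma\sigma/8$. Thus $x_i^{(t)}-\gamma\sigma S/16$ is also nondecreasing in every sign.

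Nondecreasing functions of independent signs have nonnegative covariance (Harris, 1960), and $\mathbb E\operatorname{sgn}S=0$. Hence

$$\mathbb E|x_i^{(t)}|\ge\mathbb E[x_i^{(t)}\operatorname{sgn}S]\ge\frac{\gamma\sigma}{16}\mathbb E|S|\ge\frac{\gamma\sigma}{16}\sqrt{k/3}\ge\frac R{32}.$$

Here we used $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$. Jensen's inequality gives $\mathbb E\psi(x_i^{(t)}/R)\ge\psi_0$, so

$$\mathbb E\bar x^{(t+1)}\le(1-\gamma\mu)\,\mathbb E\bar x^{(t)}-\tfrac12\gamma\mu R\psi_0 .$$

It follows that $\mathbb E\hat x\le-R\psi_0/4$ for all large $J$. By strong convexity, $\mathbb E|f'(\hat x)|\ge\mu R\psi_0/8=2\sqrt\varepsilon$.

**(b)** Let $R=2\sqrt\varepsilon/\delta$. Give half of the workers $f_i(x)=\delta(x-R)^2$ and the others $f_i=0$. Start at $-R$ and take $W_t=I$. The first half stays in $[-R,R]$ and the second half stays at $-R$. So $\Xi_t\le R$ and $\hat x\le0$, and $|f'(\hat x)|=\delta|\hat x-R|\ge2\sqrt\varepsilon$. ∎

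### A.7 Proof of Proposition 4.2, Cost of Maintaining the Threshold

**(a)** Take $f=0$ on $\mathbb R$, with noise $\pm\sigma$. Each local step raises $\mathbb E\,\Xi^2$ by $\gamma^2\sigma^2(1-1/n)\ge\gamma^2\sigma^2/2$. Before mixing, the consensus distance is at most $r+\gamma\sigma\le2r$. So one round lowers $\Xi^2$ by at most $4r^2$. If $N$ is the number of rounds, then

$$r^2\ge\mathbb E\,\Xi_T^2\ge\tfrac12T\gamma^2\sigma^2-4r^2\,\mathbb EN .$$

The claim follows from $T\gamma^2\sigma^2/r^2=J\sigma^2/(K\varepsilon)$.

**(b)** Suppose the schedule has no communication in iterations $s,\dots,s+k-1$. Take $f(x,y)=x^2/4+\cos y$, started at $(1,0)$. Let the noise be $\pm\sigma$ in the second coordinate when $x=(1-\gamma/2)^s$, and zero otherwise. Then noise occurs only in iteration $s$.

With positive probability, the $n$ signs are as balanced as possible. On this event, throughout the gap, all workers share the same value of $|y|$, and $\Xi\ge|y|/2$. The constraint therefore forces $|y|\le2r\le1$.

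The value $|y|$ starts at $\gamma\sigma$, and each further step maps it to $|y|+\gamma\sin|y|\ge(1+\gamma/2)|y|$. Hence $\gamma\sigma(1+\gamma/2)^{k-1}\le2r$. Since $\gamma\le1$, we have $\log(1+\gamma/2)\ge\gamma/3$, and so

$$k+1\le\frac3\gamma\log\frac{4r}{\gamma\sigma}.$$

A schedule with $N$ communication times has at most $N+1$ gaps. Thus $T\le(N+1)\frac3\gamma\log\frac{4r}{\gamma\sigma}$, which is the claim. ∎
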